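\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hC}{\widehat{\mathbb{C}}}
\DeclareMathOperator{\dist}{dist}

\title{An Augmented Newton Method for Root Finding:\\ General Convergence at a Quadratic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method converges quadratically near a simple root, but it can fail on an open set of starting points. McMullen proved that in degree at least four no rational iteration in one complex variable is generally convergent. We show that one more variable removes this obstruction with no loss of local speed. We give an explicit augmented Newton map of $\C^2$, with the same formula in all degrees, for which the roots are superattracting fixed points. For almost every polynomial of degree at least three, their basins form an open set of full measure. It follows that systems of $m\ge2$ polynomial equations have a complex rational iteration on $\C^m$, with no auxiliary variable, that is both generally and quadratically convergent. The proof combines a parameter exclusion argument with a porosity estimate for shrinking traps.
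\end{abstract}

\noindent\textbf{Keywords.} Newton method, augmented Newton method, general convergence, quadratic convergence, polynomial systems, Latt\`es map.

\noindent\textbf{AMS subject classifications.} 65H04, 65H10, 49M15, 37F10, 37F80.

\section{Introduction}

This paper concerns the equation
\begin{equation}\label{problem}
p(x)=0,\qquad x\in\C,
\end{equation}
for a polynomial $p$ of degree $d$. A \emph{purely iterative algorithm} for \eqref{problem} repeats one map that is rational in its state and in the coefficients of $p$. It uses no comparisons, absolute values or random numbers. One asks two things of such an algorithm. It should be \emph{generally convergent}, that is, succeed on an open set of full measure in the space of inputs and initial states. It should also converge quadratically, as Newton's method does. We determine how many variables are needed to have both.

\paragraph{Historical developments}
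Smale \cite{Smale} asked whether a generally convergent algorithm exists in one variable. McMullen \cite{McM} found one for cubics. He also proved that there is none for $d\ge4$, even if the set of success is only required to be open and dense. Doyle and McMullen \cite{DM} showed that towers of such algorithms solve the quintic but not the sextic. Shub and Smale \cite{SS} obtained general convergence, for single equations and for systems, by allowing complex conjugation. Their maps are not holomorphic.

\paragraph{Modern developments}
Several later results change the model. Hubbard, Schleicher and Sutherland \cite{HSS} run Newton's method from many well-placed points, and Sumi \cite{Sumi} uses random step sizes. Another option is to let the number of variables grow with $d$, as in repeated squaring of the companion matrix or in the symmetric maps of $\mathbb{P}^{d-2}$ studied by Crass \cite{Crass} and Ueno \cite{Ueno}. Having many variables is no guarantee: Reinke, Schleicher and Stoll \cite{RSS} proved that the Weierstrass method is not generally convergent. They ask whether McMullen's theorem has an analogue in several variables.

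In optimization, Morshed \cite{Mor} applied penalty and multiplier methods to the Newton system. This gave a Newton method with heavy ball momentum and a global linear rate on a class of convex functions. The same paper writes down a root finding version without analyzing it. That version is our starting point.

\subsection{Newton Method}
Put $\nu=p/p'$ and $N(x)=x-\nu(x)$. The augmented Newton step of \cite{Mor}, with penalty $\rho_k$ and momentum $v_k=x_k-x_{k-1}$, is
\begin{equation}\label{anm}
x_{k+1}=x_k-\frac{\rho_kp(x_k)-v_k}{1+\rho_kp'(x_k)}
=\frac{N(x_k)+\theta\,(x_k+v_k)}{1+\theta},\qquad \theta=\frac1{\rho_kp'(x_k)}.
\end{equation}
For $p=x^3-2x+2$, the map $N$ has the attracting cycle $0\mapsto1\mapsto0$. If $\rho_k$ grows geometrically, as in \cite{Mor}, this cycle is still attracting in the variables $(x_k,x_{k-1},1/\rho_k)$. Letting the Newton steps tend to zero is a natural way to break cycles, but it gives up fast convergence. We keep the full Newton step near the roots and change the penalty and the momentum instead.

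\subsection{Contributions}
Let
\[
\Lambda(x)=\frac{\mathrm i}2\Big(x+\frac1x\Big),\qquad W(x)=(x^2+1)(x^2-1)^2,
\]
and define $\Phi_p(x,y)=(x^+,y^+)$ by
\begin{equation}\label{Phi}
x^+=\frac{N(x)+\theta\Lambda(x)}{1+\theta},\qquad
y^+=\big(y+\nu(x)\big)\frac{\nu(x^+)}{\nu(x)},\qquad
\theta=\frac{y^6\nu(x)^8}{W(x)}.
\end{equation}
This formula does not depend on $d$ and uses only values of $p/p'$.
\begin{itemize}
\item \textbf{General convergence at a quadratic rate.} For almost every $p$ of degree $d\ge3$, each root $r$ gives a fixed point $(r,0)$ at which $\Phi_p$ is holomorphic with zero derivative. The basins of these points form an open set of full measure in $\C^2$ (Theorem \ref{thm:two}). By \cite{McM}, the number of variables is optimal for $d\ge4$.
\item \textbf{Polynomial systems.} For $m\ge2$ equations in $m$ unknowns, general and quadratic convergence can be achieved together with neither conjugation nor extra variables (Theorem \ref{thm:systems}).
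\item \textbf{Predetermined penalties.} Both results follow from a theorem about a one-point iteration with a prescribed parameter sequence (Theorem \ref{thm:main}).
\end{itemize}

Away from the roots, the method follows $\Lambda$, a chaotic Latt\`es map with no attracting cycle \cite{Milnor}. Each root is surrounded by a trap in which Newton's method takes over. The traps shrink, but slowly enough that their areas have a divergent sum. Joining the two behaviors holomorphically creates new critical points at every step, and most of the proof is spent controlling their orbits. For this we adapt the parameter exclusion method of Benedicks and Carleson \cite{BC}; see \cite{Rees,Asp} for rational maps. The passage from expansion to zero area is in the spirit of Przytycki and Rohde \cite{PR}.

\section{Notations, Assumptions and Preliminary Results}

\subsection{Notations \& Definitions}
We write $B(x,s)$ for an open Euclidean disc, $|E|$ for area, and $f^\#=|f'|/(1+|f|^2)$. A multiple of a disc has the same center. A fixed point is \emph{superattracting} if the map is holomorphic there with zero derivative.

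Let $Q(x)=x^3+x$ and $P=\{0,\mathrm i,-\mathrm i,\infty\}$. Direct computation gives
\begin{equation}\label{lattes}
\Lambda=\frac{\mathrm i(x^2+1)}{2x},\qquad \Lambda\mp\mathrm i=\frac{\mathrm i(x\mp1)^2}{2x},\qquad (\Lambda')^2Q=-2\mathrm i\,Q\circ\Lambda .
\end{equation}
In particular $\Lambda^{-1}(P)=P\cup\{\pm1\}$. We call $|dx|/|Q(x)|^{1/2}$ the \emph{flat metric} on $\hC$ and denote its distance by $\dist$. Away from $P$ it is comparable to the spherical metric. The flat distance to $P$ is comparable to the square root of the spherical one. The flat norm of a derivative is
\[
\|f'\|=\big|(f')^2Q/(Q\circ f)\big|^{1/2}.
\]
Thus $\|\Lambda'\|=\sqrt2$ everywhere. The flat distance from $x$ to the set of roots is denoted by $\ell(x)$.

\subsection{Assumptions}
We fix a polynomial $p_0$ and study its translates $p(x)=p_\lambda(x)=p_0(x-\lambda)$. The dependence on $\lambda$ is usually left out of the notation.

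\begin{assumption}\label{a1}
The polynomial $p_0$ has degree $d\ge3$ and simple roots. The complex numbers $\tau_0,\tau_1,\dots$ satisfy $|\tau_k|\asymp k^6$ for large $k$.
\end{assumption}

\begin{assumption}\label{a2}
The closed disc $\Omega$ is such that, for $\lambda\in3\Omega$, no root of $p_\lambda$ lies in $\Lambda^{-1}(P)$ or is fixed by $\Lambda$.
\end{assumption}

Countably many such discs cover all but finitely many $\lambda$, so Assumption \ref{a2} costs nothing. The positive constants $c,C$ may change from line to line. They, the constants implied by $O$ and $\asymp$, and the meaning of ``large'' may depend on $p_0$, $(\tau_k)$, $\Omega$ and the integer $L$ introduced below.

\subsection{Preliminary Results}

\begin{lemma}\label{classical}
The following hold.
\begin{enumerate}
\item[(a)] If $g:B(x,s)\to\C$ is univalent, then its image contains $B(g(x),s|g'(x)|/4)$, and $|g'|\asymp|g'(x)|$ on $B(x,s/2)$.
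\item[(b)] If $f:B(x,s)\to\hC$ is holomorphic and omits the roots of $p$, then $f^\#(x)\le C\ell\log(C/\ell)/s$, where $\ell=\ell(f(x))$.
\item[(c)] Suppose $|V\cap B|\le q|B|$ for every disc $B$ of a bounded family. Let $U$ be the union of the discs $\frac15B$. Then $|V\cap U|\le25q|U|$.
\item[(d)] Let $E\subset\C$ be closed, let $d_E$ be the Euclidean distance to $E$, and let $\alpha>0$. For almost every $x\in E$, the area integral $\int_{B(x,1)}d_E(y)^\alpha|x-y|^{-2-\alpha}\,dy$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) consists of Koebe's theorems. Part (b) is the Schwarz--Pick lemma together with the size of the hyperbolic metric near a puncture; it uses $d\ge3$. See \cite{Ahl} for both. For (c), use Vitali's lemma to select disjoint discs $\frac15B$ such that the corresponding discs $B$ cover $U$. Part (d) is due to Marcinkiewicz \cite[Chapter I]{Stein}. It follows from Fubini's theorem, since $\int_E|x-y|^{-2-\alpha}dx\le Cd_E(y)^{-\alpha}$.
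\end{proof}

\begin{lemma}\label{dioph}
Let $\Omega_L$ be the set of $\lambda\in\Omega$ such that
\begin{equation}\label{dio}
\ell(\Lambda^i(r))\ge 1/(Li)\quad\text{for every root $r$ of $p_\lambda$ and every $i\ge1$}.
\end{equation}
Then $\bigcup_{L\ge1}\Omega_L$ has full measure in $\Omega$.
\end{lemma}

\begin{proof}
For roots $r,r'$ of $p_0$, put $\phi_i(\lambda)=\Lambda^i(r+\lambda)-r'-\lambda$. This is a nonzero rational function of degree at most $2^i+1$. Let $i$ be large. On the set $\{\lambda\in\Omega:|\phi_i|\le1/i\}$ we have $|\phi_i'|\ge c2^{i/2}$, because the flat and Euclidean metrics are comparable near the roots. By the change of variables formula, this set has area at most $C/i^2$. Apply the Borel--Cantelli lemma and discard the zeros of all the $\phi_i$.
\end{proof}

\section{An Augmented Newton Approach}

\subsection{Predetermined Penalty}
In \eqref{anm}, replace the momentum by $v_k=\Lambda(x_k)-x_k$. Choose the penalty so that the step becomes $x_{k+1}=T_k(x_k)$, where
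\begin{equation}\label{T}
T_k=\frac{N+\theta\Lambda}{1+\theta}=\Lambda+\frac{N-\Lambda}{1+\theta},\qquad\theta=\frac{\tau_k\nu^{14}}W.
\end{equation}
We regard $T_k$ as a rational map of $\hC$. Under Assumption \ref{a2} it fixes every root, so it is not constant.

\subsection{Stationary Form}
Take $\tau_k=t_k^6$ with $t_{k+1}=t_k+1$. The variable $t_k$ diverges, so we store $y_k=t_k\nu(x_k)$ in its place. This gives the map \eqref{Phi}.

\begin{algorithm}[ht]
\caption{Stationary augmented Newton method}
\begin{algorithmic}
\STATE Input: $(x_0,y_0)\in\C^2$.
\FOR{$k=0,1,2,\dots$}
\STATE $\theta=y_k^6\nu(x_k)^8/W(x_k)$
\STATE $x_{k+1}=\big(x_k-\nu(x_k)+\theta\Lambda(x_k)\big)/(1+\theta)$
\STATE $y_{k+1}=\big(y_k+\nu(x_k)\big)\,\nu(x_{k+1})/\nu(x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{local}
Let $r\notin\{0,\pm1,\pm\mathrm i\}$ be a simple root of $p$. Then $(r,0)$ is a superattracting fixed point of $\Phi_p$, and $x^+=N(x)+O(y^6(x-r)^8)$ near it.
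\end{lemma}

\begin{proof}
Near $(r,0)$, the function $\theta$ is holomorphic and divisible by $y^6(x-r)^8$. Hence $x^+-r$ is holomorphic and divisible by $(x-r)^2$. It follows that $\nu(x^+)/\nu(x)$ is holomorphic and divisible by $x-r$. So $y^+$ also vanishes to second order.
\end{proof}

\subsection{Special Cases}
\paragraph{Newton method} On the invariant line $y=0$, the map $\Phi_p$ is Newton's method.

\paragraph{Newton method with memory} The recursion $\tau_{k+1}=\tau_k(t_k+6)/t_k$, $t_{k+1}=t_k+1$ makes $\tau_k$ a multiple of $t_k(t_k+1)\cdots(t_k+5)$. For generic initial values this satisfies Assumption \ref{a1}. By \eqref{T}, $\tau_k$ is a rational function of $(x_k,x_{k+1})$, and $t_k=6\tau_k/(\tau_{k+1}-\tau_k)$. Eliminating $\tau$ and $t$ therefore gives a stationary rational recursion in three consecutive iterates, to which Theorem \ref{thm:main} also applies.

\section{Main Results}

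We first describe a single step, and then estimate derivatives along orbits. Next we remove a null set of parameters $\lambda$ to control the critical orbits. Finally we show that expansion forces capture. Three scales are used throughout:
\[
\epsilon_k=c_*k^{-6/13},\qquad \sigma_k=k^{-2/5},\qquad h_k=\sigma_k\log k .
\]
Here $c_*$ is a small constant. The \emph{trap} at time $k$ is the union of the discs $B(r,\epsilon_k)$ over the roots $r$. Note that $\epsilon_k\ll k^{-3/7}\ll\sigma_k$.

\begin{lemma}\label{geometry}
The following hold for large $k$ and $\lambda\in2\Omega$.
\begin{enumerate}
\item[(a)] We have $|T_k(x)-r|\le|x-r|/2$ on $B(r,\epsilon_k)$, so each trap is mapped into the next. Also $T_k(P)\subset P$.
\item[(b)] Outside the trap, the critical points of $T_k$ are $\pm1$, which are mapped into $P$, and a set $F_k$ of \emph{folds}. Each root $r$ has $15$ folds, at distance $\asymp\sigma_k$ from it, and their images are $\Lambda(r)+O(\sigma_k)$. The set $P_k=T_k^{-1}(P)\setminus\Lambda^{-1}(P)$ has $56$ points for each root, at distance $\asymp k^{-3/7}$ from it. The points of $F_k\cup P_k$ are holomorphic in $\lambda$ with bounded derivatives.
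\item[(c)] Define
\[
\delta_k(x)=\min\{1,\dist(x,F_k)/\sigma_k\},\qquad \chi_k(x)=\min\{1,k^{3/7}\dist(x,P_k)\}.
\]
There is a constant $u_0>0$ such that, for $u=x-r$ with $\epsilon_k/2\le|u|\le2u_0$,
\begin{equation}\label{star}
\|T_k'(x)\|\asymp\frac{\delta_k(x)}{\sqrt{\chi_k(x)}}\cdot\frac{|\theta/u|+|\theta|^2}{1+|\theta|^2},\qquad \dist(T_k(x),P)\asymp\sqrt{\chi_k(x)} .
\end{equation}
\item[(d)] If $\ell(x)>h_k$, then $\|T_k'(x)\|=\sqrt2+O((\sigma_k/\ell(x))^{15})$ and $\dist(T_k(x),\Lambda(x))\le C\sigma_k$. In a fixed neighborhood of $P$, $\dist(T_k(x),P)=(\sqrt2+O(k^{-6}))\dist(x,P)$.
\item[(e)] We have $(1+|x|^2)T_k^\#(x)\le C/\max\{\ell(x),\epsilon_k\}$ for all $x$.
\item[(f)] Let $\lambda\in\Omega$, let $x$ be outside the trap, and put
\[
\omega_k(x)=\ell(x)\delta_k(x)\chi_k(x),\qquad \beta_k(x)=\min\{1,h_k/\ell(x)\}/\delta_k(x).
\]
Suppose $\zeta=\dist(x,\tilde x)+|\lambda-\tilde\lambda|<c\,\omega_k(x)$. Then the values of $\log\|T_k'\|$ at $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ differ by at most $C\zeta/\omega_k(x)$. At $(\tilde x,\tilde\lambda)$, the tangent vector $\partial_\lambda T_k/T_k'$ has flat length at most $C\beta_k(x)$.
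\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$.

\emph{Near a root.} Here $\theta=\tau u^{14}(1+O(u))/W(r)$ and $N-r=O(u^2)$. In particular $|u\theta|\asymp(|u|/\sigma)^{15}$. For $|u|<\epsilon$ we have $|\theta|\le Cc_*^{13}|u|$, which gives the contraction in (a) if $c_*$ is small. Fix $c_*$ and let $\epsilon/2\le|u|\le2u_0$, so that $|\theta|\ge c|u|$. Then
\begin{equation}\label{deriv}
(1+\theta)^2T'=(N'+\theta\Lambda')(1+\theta)+\theta'(\Lambda-N)
=\frac\theta u\Big[u\theta\Lambda'+14(\Lambda(r)-r)+O(u)\Big].
\end{equation}
In the variable $U=\tau^{1/15}u$, the bracket is $\alpha_1U^{15}(1+O(u))+\alpha_2+O(u)$. Assumption \ref{a2} gives $|\alpha_1|\asymp|\alpha_2|\asymp1$. Take $u_0$ small. By Rouch\'e's theorem the bracket has exactly $15$ zeros, all simple and close to those of $\alpha_1U^{15}+\alpha_2$. Its modulus is $\asymp\delta(1+|u\theta|)$. Hence
\begin{equation}\label{deriv2}
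|1+\theta|^2|T'|\asymp\delta\,(|\theta/u|+|\theta|^2).
\end{equation}
At a fold $|1/\theta|\asymp\sigma$, so its image is $\Lambda(r)+O(\sigma)$.

Next,
\[
(1+\theta)^4Q(T)=(1+\theta)\prod_{a\in\{0,\pm\mathrm i\}}\big(N-a+\theta(\Lambda-a)\big).
\]
The four numbers $-1$ and $-(r-a)/(\Lambda(r)-a)$ are finite, nonzero and distinct. Apply the same argument in the variable $\tau^{1/14}u$. Each factor has $14$ simple zeros, the $56$ zeros are separated in this variable, and the product has modulus $\asymp(1+|\theta|)^4\chi$. Also
\begin{equation}\label{denom}
|1+\theta|^2(1+|T|^2)=|1+\theta|^2+|N+\theta\Lambda|^2\asymp1+|\theta|^2 .
\end{equation}
The spherical distance from $T$ to $P$ is $\asymp|Q(T)|/(1+|T|^2)^2\asymp\chi$. Together with \eqref{deriv2}, this proves (c). All the zeros found above are simple and bounded for $\lambda\in3\Omega$. They are therefore holomorphic in $\lambda$, and Cauchy's estimate bounds their derivatives on $2\Omega$.

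If $\ell>h$, then \eqref{T} shows that $T-\Lambda=O(1/\theta)=O(\sigma)$, and that $T'-\Lambda'$ and $\partial_\lambda T$ are $O(1/(u\theta))$. This gives (d) near the root.

\emph{Away from the roots.} Let $X$ be the complement in $\hC$ of the discs $B(r,u_0/2)$. By \eqref{lattes} and the choice of $W$, the functions $1/\theta$ and $(N-a)/(\theta(\Lambda-a))$, for $a=0,\pm\mathrm i$, are holomorphic and $O(k^{-6})$ on $X$. Thus
\[
(T-a)/(\Lambda-a)=1+O(k^{-6})\quad\text{holomorphically on }X.
\]
So on $X$, the maps $T$ and $\Lambda$ take each value in $P$ at the same points and with the same multiplicities. Also $\dist(T,\Lambda)=O(k^{-3})$ there. It follows that $J=(T')^2Q/Q(T)$ and $(\partial_\lambda T)^2/Q(T)$ are holomorphic on $X$. The estimates on $\partial X$ and the maximum principle show that they equal $-2\mathrm i+O(k^{-6})$ and $O(k^{-12})$. This completes (a), (b) and the first part of (d). The last part of (d) follows because $T$ is univalent in a fixed neighborhood of each point of $P$.

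\emph{Parts (e) and (f).} Part (e) follows from \eqref{deriv2} and \eqref{denom} when $\epsilon/2\le|u|\le2u_0$. It follows from (a) and Cauchy's estimate when $|u|<\epsilon/2$, and from $T\to\Lambda$ elsewhere.

Move $(x,\lambda)$ by at most $c\,\omega$. Then $|u|,|\theta|,\delta,\chi$ change by bounded factors. By \eqref{star}, the pluriharmonic function $\log|J|$ has bounded oscillation on this neighborhood. Its gradient is therefore $O(1/\omega)$ on half of it. Away from the roots, the same bound follows from $J=-2\mathrm i+O(k^{-6})$.

The bound on $\partial_\lambda T/T'$ has already been proved where $\ell>h$. Near a root, differentiate $T$ in $\lambda$ with $u$ held fixed. Then $\nu$ is constant and the derivative of $\theta$ is $O(\theta)$, so
\[
|1+\theta|^2\,|\partial_\lambda T+T'|\le C(1+|\theta|^2).
\]
Dividing by \eqref{deriv2} and using $|\theta/u|\ge c$ gives $|\partial_\lambda T/T'|\le C/\delta$.
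\end{proof}

Consider an orbit $x_{k+1}=T_k(x_k)$. We write $\ell_k,\delta_k,\chi_k,\omega_k,\beta_k$ for the values at $x_k$, and
\[
D(j,n)=\prod_{k=j}^{n-1}\|T_k'(x_k)\| .
\]
A segment $x_j,\dots,x_n$ is \emph{free} if it avoids the traps and $P$. By Lemma \ref{geometry}(a), it suffices to check this at $x_n$. Fix a small constant $c_1$. A time $k$ on a free segment is
\begin{itemize}
\item \emph{outer} if $\ell_k>h_k$;
\item \emph{inner} if $\ell_k\le h_k$ and $|\theta(x_k)|\le c_1$, and \emph{middle} if it is neither outer nor inner;
\item \emph{deep} if $\delta_k<k^{-1/8}$;
\item an \emph{entry} if $\ell_k\le2h_k$ and $k-1$ is not inner.
\end{itemize}
At an outer time, $\delta_k=\chi_k=1$ and $\|T_k'\|\ge1.4$. At a middle time, $\|T_k'\|\ge c\delta_k$. A deep time is middle, with $\ell_k\asymp\sigma_k$ and $\chi_k=1$. After a time that is not inner, all times are outer until the next entry.

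At an inner time, \eqref{T} and \eqref{deriv} give $uT_k'/(T_k-r)=14+O(c_1)+o(1)$. Hence, for $c_1$ small,
\begin{equation}\label{inner}
\omega_k\asymp\ell_k\le Ck^{-3/7},\qquad \ell_k\|T_k'(x_k)\|\ge2\ell_{k+1}\qquad(k\text{ inner}).
\end{equation}

In the next three lemmas, $\lambda\in\Omega_L$, the segment is free, and its initial time $j$ is large. We often use that $(n/j)^C\le a^{n-j}$ for $n\ge j$, when $C$ and $a>1$ are fixed and $j$ is large.

\begin{lemma}\label{escape}
Let $j$ be a time that is not inner, and let $e$ be the first entry after $j$. Then $\omega_jD(j,e)\ge c\delta_j^2/\log j$. If $x_j$ is a fold, then $D(j+1,e)\ge c/h_j$.
\end{lemma}

\begin{proof}
Put $s=\ell_j$ if $j$ is outer, and $s=\ell_j+1/|\theta(x_j)|$ if $j$ is middle. Let $r$ be the nearest root. By \eqref{T} and Lemma \ref{geometry}(c),(d),
\begin{equation}\label{exit}
s\ge c\sigma_j,\qquad\dist(x_{j+1},\Lambda(r))\le Cs,\qquad \omega_j\|T_j'(x_j)\|\asymp\delta_j^2\sqrt{\chi_j}\,s .
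\end{equation}
The $i=e-j-1$ times between $j$ and $e$ are outer. Since $\Lambda$ is $\sqrt2$-Lipschitz, Lemma \ref{geometry}(d) gives $\dist(x_e,\Lambda^{i+1}(r))\le C2^{i/2}s$. Then \eqref{dio} yields
\[
C2^{i/2}s+2h_j\ge1/(L(i+1)).
\]
If $i\le10\log j$, we get $D(j+1,e)\asymp2^{i/2}\ge c/(s\log j)$. Otherwise $D(j+1,e)\ge1.4^i\ge j$, and the same lower bound holds. For a fold $s\asymp\sigma_j$, which gives the second claim. By \eqref{exit}, the first claim follows when $\chi_j=1$.

If $\chi_j<1$, then $s\asymp1$ and $\dist(x_{j+1},P)\asymp\sqrt{\chi_j}$. The orbit must leave a fixed neighborhood of $P$ by time $e$. Until it does, each step multiplies both its distance to $P$ and its derivative by $\sqrt2+O(k^{-6})$. These errors are summable, and the remaining steps expand. So $D(j+1,e)\ge c/\sqrt{\chi_j}$, and \eqref{exit} gives the first claim again.
\end{proof}

\begin{lemma}\label{shallow}
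Suppose no time in $[j,n)$ is deep.
\begin{enumerate}
\item[(a)] We have $D(j,n)\ge j^{-1/3}1.1^{n-j}$. If $\ell_j\le2h_j$, then $j^{-1/3}$ can be replaced by $j^{-1/6}$.
\item[(b)] If $j<n$ and $\ell_n\le2h_n$, then $\omega_jD(j,n)\ge c\,j^{-1/4}\ell_n/\log j$. The factor $\ell_n$ can be omitted if $n$ is an entry. The factor $j^{-1/4}$ can be omitted if no time in $[j,n)$ is middle.
\end{enumerate}
\end{lemma}

\begin{proof}
First suppose there is no entry strictly between $j$ and $n$. Let $j'$ be the first time in $[j,n)$ that is not inner, or $j'=n$ if there is none. By \eqref{inner}, $\ell_jD(j,j')\ge2^{j'-j}\ell_{j'}$. If $j'>j$, then $\ell_{j'}/\ell_j\ge c(j')^{-6/13}j^{3/7}$. If $j'<n$, the step at $j'$ contributes at least $c(j')^{-1/8}$, and the later steps are outer. Since $\frac6{13}-\frac37+\frac18<\frac16$, we obtain
\begin{equation}\label{piece1}
D(j,n)\ge j^{-1/6}1.4^{n-j}.
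\end{equation}
If $n$ is an entry, then $j'<n$, and Lemma \ref{escape} gives
\begin{equation}\label{piece2}
\omega_jD(j,n)\ge c\,2^{j'-j}\delta_{j'}^2/\log j'\ge c\,j^{-1/4}/\log j .
\end{equation}
The factor $j^{-1/4}$ is not needed if $j'$ is outer. If moreover $\ell_j\le2h_j$, then \eqref{piece2} gives $D(j,n)\ge j^{1/7}$. The geometric mean of this bound and \eqref{piece1}, with weights $7/13$ and $6/13$, yields
\begin{equation}\label{piece3}
D(j,n)\ge1.16^{n-j}.
\end{equation}

In general, cut the segment at its entries. Part (a) follows from \eqref{piece3}, with \eqref{piece1} used for the last piece and, if $\ell_j>2h_j$, for the first. For (b), use \eqref{piece2} up to the first entry and \eqref{piece3} between entries. If $n$ is not an entry, all steps of the last piece are inner, and they contribute at least $\ell_n$ by \eqref{inner}. If there is no entry in $(j,n]$, then (b) follows directly from \eqref{inner}.
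\end{proof}

An orbit that starts at a fold of $T_b$ at time $b$ is a \emph{fold orbit born at $b$}. To pass through deep times we need the following property:
\begin{equation}\tag{$Y_b$}
\text{every fold orbit born at $b$ has }\delta_n\ge n^{-1/9}\text{ for }b<n\le b+300\log b .
\end{equation}

\begin{lemma}\label{deep}
There is an absolute constant $\kappa>1$ with the following property. Suppose $(Y_b)$ holds for all $b\ge j$, and $\delta_k\ge k^{-5}$ for $j\le k<n$. Then $D(j,n)\ge j^{-6}\kappa^{n-j}$. If $n>j$ is deep, then also $\omega_jD(j,n)\ge1/n$.
\end{lemma}

\begin{proof}
Put $\kappa=\exp(1/(146\cdot300))$. We claim that consecutive deep times $g<g'$ satisfy
\begin{equation}\label{between}
D(g,g')\ge\kappa^{2(g'-g)},\qquad \omega_gD(g,g')\ge1/g .
\end{equation}
Recall that $\omega_g\asymp\sigma_g\delta_g$. If $g'-g>300\log g$, Lemma \ref{shallow}(a) gives
\[
D(g,g')\ge cg^{-16/3}1.1^{g'-g}\ge g^6\,1.01^{g'-g},
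\]
which implies \eqref{between}.

Now let $g'-g\le300\log g$. Each critical value of $T_{g'-1}\circ\dots\circ T_g$ lies in the trap, in $P$, or on a fold orbit born in $[g,g')$. By $(Y_b)$, and because $g'$ is deep, the disc $B(x_{g'},c\sigma_gg^{-1/9})$ contains none of them. So the inverse branch sending $x_{g'}$ to $x_g$ is univalent on this disc. It omits $\infty$ and $F_g$. Lemma \ref{classical}(a) gives
\[
D(g,g')\ge cg^{-1/9}/\delta_g\ge g^{1/73},
\]
and \eqref{between} follows.

If there is no deep time in $[j,n)$, the first assertion follows from Lemma \ref{shallow}(a). Otherwise let $g$ be the last one. Lemma \ref{shallow}(a) and \eqref{between} give $D(j,n)\ge cj^{-1/3}g^{-16/3}\kappa^{2(n-j)}\ge j^{-6}\kappa^{n-j}$. For the second assertion, use \eqref{between} between deep times. If $j$ is not deep, use Lemma \ref{shallow}(b) up to the first deep time.
\end{proof}

We now vary $\lambda$. Let $\xi_k(\lambda)$, $k\ge b$, be a fold orbit born at a large time $b$. In the next lemma, the orbit quantities refer to $\xi_k(\lambda_0)$, and $D_k=D(b+1,k)$.

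\begin{lemma}\label{param}
Let $\lambda_0\in\Omega_L$ and $n>b$. Suppose the orbit is free up to time $n$, that $\ell_n\le2h_n$, and that one of the following holds:
\begin{enumerate}
\item[(i)] no time in $(b,n)$ is deep;
\item[(ii)] $(Y_{b'})$ holds for all $b'\ge b$, and $\delta_k\ge k^{-5}$ for $b<k<n$.
\end{enumerate}
Let $0<R\le1$ satisfy $\omega_kD(k,n)\ge R$ for $b<k<n$. Then there is a disc $B\subset2\Omega$ centered at $\lambda_0$, of radius $\asymp R/((n-b)D_n)$, on which $|\xi_n'|\asymp D_n$. For every $s>0$,
\begin{equation}\label{density}
\big|\{\lambda\in B:\ \xi_n(\lambda)\text{ is within $s$ of a root or of }F_n\}\big|\le C\big(s(n-b)/R\big)^2|B| .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that
\begin{equation}\label{trans}
D_k\ge1\quad(b<k\le n),\qquad D_n\ge b^{1/6},\qquad \sum_{b<k<n}\beta_k/D_k=o(1),
\end{equation}
uniformly as $b\to\infty$. Let $e\le n$ be the first entry after $b$.

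For $k<e$ we have $D_k\ge1.4^{k-b-1}$ and $\beta_k\le1$. For each fixed $i$, the distance from $\xi_{b+i}$ to $\Lambda^i(r)$ tends to zero as $b\to\infty$, where $r$ is the root next to the fold. So $\beta_{b+i}\to0$ by \eqref{dio}, and this part of the sum is $o(1)$.

By Lemma \ref{escape}, $D_e\ge\max\{c/h_b,1.4^{e-b-1}\}\ge e^{1/3}$. Let $g$ be the first deep time in $(b,n)$, or $g=n$ if there is none. Lemma \ref{shallow}(a) gives $D_k\ge e^{1/6}1.1^{k-e}$ for $e\le k\le g$. Since $\beta_k\le k^{1/8}$ for $k<g$, these times contribute $O(b^{-1/24})$.

If $g<n$, we are in case (ii), so $g>b+300\log b$. Then $D_g\ge(b+1)^{-1/3}1.1^{g-b-1}\ge g^{12}$. Lemma \ref{deep} gives $D_k\ge g^6\kappa^{k-g}$ for $k\ge g$. As $\beta_k\le k^5$, the remaining terms sum to $O(1/g)$. This proves \eqref{trans}.

\emph{Step 2.} Let $V_k(\lambda)$ be the flat length of $\xi_k'(\lambda)$, and let $D_k(\lambda)$ be the product defining $D_k$, taken at $\lambda$. Lemma \ref{geometry}(b) and Cauchy's estimate give $\xi_{b+1}'=\Lambda'(r)+O(\sigma_b)$. Thus $V_{b+1}\asymp1$ on $\frac32\Omega$.

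Let $B_0=B(\lambda_0,c_0R/((n-b)D_n))$, with $c_0$ small. We prove by induction on $k\le n$ that, on $B_0$,
\begin{equation}\label{speed}
\tfrac14V_{b+1}(\lambda)D_k\le V_k(\lambda)\le4V_{b+1}(\lambda)D_k .
\end{equation}
Assume this up to some $k<n$. For $b<j\le k$, the radius of $B_0$ is at most $c_0\omega_j/((n-b)D_j)$. Hence
\[
\dist(\xi_j(\lambda),\xi_j(\lambda_0))+|\lambda-\lambda_0|\le Cc_0\,\omega_j/(n-b).
\]
For $c_0$ small, Lemma \ref{geometry}(f) gives $D_j/2\le D_j(\lambda)\le2D_j$ for $j\le k+1$. The chain rule $\xi_{j+1}'=T_j'\cdot(\xi_j'+\partial_\lambda T_j/T_j')$ then gives
\[
\Big|\frac{V_{k+1}(\lambda)}{D_{k+1}(\lambda)}-V_{b+1}(\lambda)\Big|\le C\sum_{b<j\le k}\frac{\beta_j}{D_j}=o(1).
\]
At the isolated parameters for which the orbit meets $P$, these formulas hold by continuity. This proves \eqref{speed}.

\emph{Step 3.} On $B_0$ the point $\xi_n$ moves by at most $Cc_0$. It therefore stays near one root, and $|\xi_n'|\asymp D_n$. Let $z(\lambda)$ be that root or one of its folds, and put $f=\xi_n-z$. Since $z'$ is bounded and $D_n$ is large, $|f'|\asymp D_n$ on $B_0$. By Cauchy's estimate, $|f'-f'(\lambda_0)|\le|f'(\lambda_0)|/2$ on $B=cB_0$. So $\{\lambda\in B:|f|\le Cs\}$ has diameter $O(s/D_n)$, which gives \eqref{density}.
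\end{proof}

\begin{lemma}\label{young}
For almost every $\lambda\in\Omega_L$, property $(Y_b)$ holds for all sufficiently large $b$.
\end{lemma}

\begin{proof}
Fix a fold born at a large time $b$. Suppose its orbit violates $(Y_b)$ at $\lambda_0\in\Omega_L$, first at time $n$. Then the orbit is free up to $n$, and no time in $(b,n)$ is deep. Let $e\le n$ be the first entry after $b$. We apply Lemma \ref{param} twice.

All times in $(b,e)$ are outer. By Lemma \ref{shallow}(b), we may use $R=c/\log b$ at time $e$. This gives a disc $B_1$ about $\lambda_0$, of radius at least $c/(D_e\log^2b)$. For a constant $C_1$, the set $V_1=\{\lambda\in2\Omega:\ell(\xi_e(\lambda))\le C_1h_e\}$ has relative area at most
\[
q_1=Cb^{-4/5}\log^6b
\]
in $B_1$. For the second application there are two cases.

\emph{Case 1: there is no entry in $(e,n]$.} All times in $[e,n)$ are then inner, so no time in $(b,n)$ is middle. Put $n'=n$, $R=c\sigma_b/\log b$ and $V_2=\{\lambda:\delta_n(\xi_n(\lambda))<n^{-1/9}\}$.

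\emph{Case 2: there is a second entry $n'\le n$.} Put $R=cb^{-1/4}/\log b$ and $V_2=\{\lambda:\ell(\xi_{n'}(\lambda))\le2h_{n'}\}$.

In both cases, Lemma \ref{shallow}(b) allows this value of $R$ at time $n'$. We obtain a disc $B_2$ about $\lambda_0\in V_2$. The relative area of $V_2$ in $B_2$ is $O(b^{-2/9}\log^4b)$ in Case 1 and $O(b^{-3/10}\log^6b)$ in Case 2. So it is at most $q_2=Cb^{-2/9}\log^4b$.

If $n'>e$, then $R/D_{n'}\le\omega_e/D_e$. If $n'=e$, then $R\le h_e$. Either way $B_2$ has radius $O(h_e/D_e)$. Hence $B_2\subset\frac15B_1$, and $B_2\subset V_1$ if $C_1$ is large enough.

Now fix $e$, $n'$ and the case, and let $\lambda_0$ range over the corresponding parameters. By Lemma \ref{classical}(c) for the discs $B_1$, the union of the discs $B_2$ has area $O(q_1)$. By the same lemma for the discs $B_2$, the parameters $\lambda_0$ occupy area $O(q_1q_2)$. There are $O(\log^2b)$ choices of the fold, the times and the case. So $(Y_b)$ fails on a subset of $\Omega_L$ of area $O(b^{-46/45}\log^{12}b)$. This is summable in $b$, and the Borel--Cantelli lemma applies.
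\end{proof}

\begin{lemma}\label{old}
For almost every $\lambda\in\Omega_L$, every fold orbit born at a sufficiently large time $b$ satisfies $\delta_n\ge n^{-4}$ for all $n>b$.
\end{lemma}

\begin{proof}
By Lemma \ref{young}, we may fix a large $b_0$ and consider only parameters at which $(Y_b)$ holds for all $b\ge b_0$. Fix a fold born at $b\ge b_0$ and a time $n$. Consider the parameters for which the inequality first fails at $n$. For these, $n$ is deep. By Lemma \ref{deep}, case (ii) of Lemma \ref{param} applies with $R=1/n$. Taking $s=n^{-4}$ in \eqref{density} and using Lemma \ref{classical}(c), we see that these parameters occupy area $O(n^{-4})$. The sum over all folds and all pairs $b<n$ is finite. By the Borel--Cantelli lemma, almost every parameter has only finitely many offending fold orbits.
\end{proof}

The last lemma needs no exclusion of parameters. Fix $\lambda\in\Omega$ and a large $b$. Put $f_n=T_{n-1}\circ\dots\circ T_b$. Let $E$ be the closed set of $x\in\C$ such that $f_n(x)$ lies outside the trap for every $n\ge b$.

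\begin{lemma}\label{capture}
The set of $x\in E$ with $\limsup_n\frac1n\log f_n^\#(x)>0$ has area zero.
\end{lemma}

\begin{proof}
Let $Z_k$ be the preimage of the roots under $f_k$. These finite sets increase with $k$ and are disjoint from $E$. Let $\Delta_k(x)$ be the Euclidean distance from $x$ to $Z_k$. Lemma \ref{classical}(b) and Lemma \ref{geometry}(e) give
\begin{equation}\label{pick}
f_k^\#\le C/\Delta_k,\qquad f_{k+1}^\#\le C\log k/\Delta_k .
\end{equation}
Put $\eta_k=ck^{-6/13}/\log k$, with $c$ small. If $w\in Z_{k+1}$, the second bound shows that $f_{k+1}$ maps $B(w,\eta_k\Delta_k(w))$ into the trap. So this disc misses $E$.

Let $x$ be as in the statement. Constants may now depend on $x$. By the first bound in \eqref{pick}, there is $\gamma\in(0,1)$ such that $\Delta_n(x)\le\gamma^{2n}$ for infinitely many $n$. Call $k$ a \emph{drop} if $\Delta_{k+1}(x)\le\gamma\Delta_k(x)$. For a drop $k$, let $w_k\in Z_{k+1}$ be nearest to $x$. Then $\Delta_k(w_k)\ge(1-\gamma)\Delta_k(x)$, and therefore
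\begin{equation}\label{hole}
B\big(w_k,(1-\gamma)\eta_k\Delta_k(x)\big)\cap E=\emptyset .
\end{equation}
Since $x\in E$, this forces $\Delta_{k+1}(x)\ge\Delta_k(x)/k$ at every large drop. If $G_n$ is the number of drops before $n$, we get $\Delta_n(x)\ge c\gamma^nn^{-G_n}$. Hence $G_n\ge cn/\log n$ for infinitely many $n$.

For large drops $k$, the discs $B(w_k,\frac12(1-\gamma)\eta_k\Delta_{k+1}(x))$ are pairwise disjoint. Indeed, $\eta_k\to0$, and the distances $|w_k-x|=\Delta_{k+1}(x)$ at successive drops have ratio at most $\gamma$. Take $\alpha=1/12$ in Lemma \ref{classical}(d). By \eqref{hole}, the disc with index $k$ contributes at least $c\eta_k^{25/12}$ to the integral at $x$. So for infinitely many $n$ this integral is at least
\[
c\,G_n\,\eta_n^{25/12}\ge c\,n^{1/26}/\log^4n .
\]
The integral is therefore infinite. By Lemma \ref{classical}(d), such points $x$ form a null set.
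\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{a1} hold. For almost every $\lambda\in\C$, the iteration \eqref{T} for $p=p_\lambda$ converges to a root $r$ from almost every $x_0\in\C$, and
\[
x_{k+1}-r=\Big(\frac{p''(r)}{2p'(r)}+o(1)\Big)(x_k-r)^2 .
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{dioph}, \ref{young} and \ref{old}, we may assume that $\lambda\in\Omega_L$ and that the conclusions of the last two hold for all birth times from some large $b$ on. Define $f_n$ and $E$ with this $b$. We show that $|E|=0$.

Let $z\in F_n$. By Lemma \ref{old}, the disc $B=B(z,c\sigma_nn^{-4})$ contains no critical value of $f_n$. The inverse branches $g$ of $f_n$ on $B$ are univalent, have disjoint images, and omit $\infty$ and the roots. Put $B'=B(z,C\sigma_nn^{-5})$. By Lemma \ref{classical}(a),
\[
|g(B')|\le Cn^{-2}|g(\tfrac12B)| .
\]
The same lemma bounds $|g'(z)|$ in terms of the distance from $g(z)$ to a root. So if $K\ge1$, $n$ is large and $g(B')$ meets $B(0,K)$, then $g(\frac12B)\subset B(0,CK)$. Summing over $g$ and $z$ gives
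\[
\big|\{x\in B(0,K):\delta_n(f_n(x))<n^{-5}\}\big|\le CK^2n^{-2}.
\]
Thus almost every orbit has $\delta_n\ge n^{-5}$ for all large $n$.

Only countably many orbits meet $P$ or a critical point. For almost every $x\in E$, Lemma \ref{deep} therefore gives $D(b,n)\ge c(x)\kappa^n$. By Lemma \ref{geometry}(d), such an orbit lies outside a fixed neighborhood of $P$ infinitely often. At those times $f_n^\#(x)\ge c(x)\kappa^n$. Lemma \ref{capture} now gives $|E|=0$.

The map $T_{b-1}\circ\dots\circ T_0$ is rational and nonconstant, so preimages of null sets are null. Hence the orbit of almost every $x_0$ enters a trap. From then on, $|x_k-r|$ is at least halved at each step. Finally, $x_{k+1}=N(x_k)+O(k^6|x_k-r|^{14})$, which gives the stated rate.
\end{proof}

\begin{theorem}\label{thm:two}
Let $d\ge3$. For almost every monic $p$ of degree $d$, the basins of the superattracting fixed points $(r,0)$ of $\Phi_p$ form an open set of full measure in $\C^2$. More precisely, this holds for almost every translate of each polynomial of degree $d$ with simple roots. The algorithm $\Phi$ is generally convergent.
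\end{theorem}

\begin{proof}
The birational substitution $t=y/\nu(x)$ turns $\Phi_p$ into \eqref{T} with $\tau_k=(t_0+k)^6$. In particular $\Phi_p$ is dominant. The initial states whose orbits meet a point where $\Phi_p$ or the substitution degenerates lie on countably many curves, and we discard them.

Fix $p_0$. Theorem \ref{thm:main} applies for every $t_0\in\C$. By Fubini's theorem, for almost every $\lambda$ and almost every $(x_0,t_0)$, the sequence $x_k$ tends quadratically to a root $r$. Then $y_k=(t_0+k)\nu(x_k)\to0$. The limit $(r,0)$ is superattracting by Lemma \ref{local}.

The translations $p\mapsto p(\cdot-\lambda)$ preserve Lebesgue measure on the space of monic polynomials. Another use of Fubini's theorem gives the claim for almost every $p$. The fixed points move holomorphically with $p$ and stay attracting. Hence the set of triples $(p,x_0,y_0)$ attracted to them is open.
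\end{proof}

\begin{theorem}\label{thm:systems}
Let $m\ge2$, and let $\mathcal H$ be the space of polynomial maps $F:\C^m\to\C^m$ with prescribed positive bounds $d_1,\dots,d_m$ on the degrees of the components. There is a map $G_F(x)$ of $\C^m$, rational over $\C$ in $(F,x)$, with the following property. For all $(F,x)$ in an open set of full measure in $\mathcal H\times\C^m$, the iterates $G_F^k(x)$ converge to a zero of $F$ that is a superattracting fixed point of $G_F$.
\end{theorem}

\begin{proof}
A generic $F$ has $d=d_1\cdots d_m$ simple zeros with distinct first coordinates. Let $p_F$ be the monic polynomial whose roots are these coordinates. By interpolation, the zeros are $(r,g_2(r),\dots,g_m(r))$ with $p_F(r)=0$ and $\deg g_j<d$. The coefficients of $p_F$ and of the $g_j$ are symmetric rational functions of the zeros, so they are rational in $F$.

In the coordinates $x_1$ and $y_j=x_j-g_j(x_1)$, $2\le j\le m$, define
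\[
G_F(x_1,y_2,\dots,y_m)=\big(\Phi_{p_F}(x_1,y_2),0,\dots,0\big).
\]
Let $d\ge3$. Translating the variable $x_1$ preserves Lebesgue measure on $\mathcal H$ and translates $p_F$. The statement about translates in Theorem \ref{thm:two} and Fubini's theorem give full measure. Openness follows as before. If $d\le2$, replace $\Phi_{p_F}(x_1,y_2)$ by $(N(x_1),0)$. In these degrees, Newton's method converges to a root from every point off one line.
\end{proof}

\section{Conclusion}

General convergence and Newton's quadratic rate are compatible for complex rational iterations in every dimension except one. For a single equation, an explicit augmented Newton map with one auxiliary variable achieves both in every degree $d\ge3$.

The result has limits. It excludes a null set of polynomials, which a random translation avoids with probability one. It gives no bound on the time spent before capture, and the construction for systems relies on elimination. We therefore make no claim of practical efficiency. Natural next questions are whether the capture time is polynomial in $d$ on average, and whether systems can be treated using only values of $F$ and its Jacobian.

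\end{document}
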